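\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{A Tight $n\log n$ Bound for Blossom Belief Propagation\\ under Online Contraction Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Blossom-BP algorithm of Ahn, Park, Chertkov and Shin finds a minimum weight perfect matching of an $n$-vertex graph with $O(n^2)$ runs of Belief Propagation (BP). Each run solves a Linear Program (LP), after which one odd cycle is contracted or one blossom is expanded. The choice of the cycle is left open, and we determine how much it can save. Call a rule for this choice online if it learns about the weights only through the LP solutions found so far and the weights of their edges. We prove that every online rule, even a randomized one, needs $\Omega(n\log n)$ runs in expectation on some complete graph with polynomially bounded weights. We also give a randomized online rule that needs only $O(n\log n)$ runs in expectation on every graph. The restriction to online rules cannot be dropped: every instance has an execution with at most $n/2$ runs and no expansion. At the other extreme, contracting the newest cycle can take $\Omega(n^2)$ runs.
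\end{abstract}

\section{Introduction}
Max-product Belief Propagation (BP) solves several combinatorial optimization problems whose Linear Programming (LP) relaxations are integral. For minimum weight perfect matching in a general graph, the relaxation by degree constraints is not integral, since its optimum may put the value $1/2$ on some odd cycles. Ahn, Park, Chertkov and Shin \cite{APCS} overcame this by combining BP with the blossoms of Edmonds \cite{E}. Their algorithm, Blossom-LP, repeatedly solves an LP with degree constraints only, and then contracts an odd cycle or expands a blossom. Solving each LP by BP gives Blossom-BP. They proved that $O(n^2)$ iterations suffice on $n$ vertices, whichever cycles are contracted.

The closest other result is the cutting-plane algorithm of Chandrasekaran, V\'egh and Vempala \cite{CVV} (see also \cite{CCKW}), which takes $O(n\log n)$ iterations. Its iterations do more work. Each one adds a cut for every odd cycle and solves an auxiliary dual LP to decide which cuts to keep. Its LPs also contain nested odd-set constraints, which Blossom-LP was designed to avoid. This leaves the question of how few iterations the simple LPs of \cite{APCS} can achieve if the cycle to contract is chosen well.

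\paragraph{Contribution.}
We answer this question up to a constant factor for \emph{online} rules. Such a rule may use the unweighted graph, all LP solutions found so far, the weights of the edges in those solutions, randomness and unlimited computation. The best worst-case expected number of iterations of an online rule is $\Theta(n\log n)$. More precisely, it is $\Theta(n\log k)$ on instances whose first LP solution has at most $k$ odd cycles, for $10\le k\le n/8$.

The lower bound comes from a hierarchy of clusters in which odd cycles behave like positive and negative charges. A rule cannot tell the sign of a cluster until the cluster has interacted with the rest of the graph, and wrong guesses force work to be undone at every level. The upper bound comes from a rule that ranks odd cycles by random keys and never reads a weight. It improves the $O(n^2)$ guarantee of \cite{APCS} to $O(n\log n)$ in expectation with the same LPs. It thus reaches the iteration bound of \cite{CVV} while changing only one blossom per iteration. For comparison, the analysis in \cite{CVV} bounds the total number of added cuts by $O(n^2)$.

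We also bound the best and worst executions. Every instance has an execution that never expands a blossom, so no superlinear lower bound holds for unrestricted rules that know all the weights. In contrast, the newest-first rule can take $\Omega(n^2)$ iterations, so the bound of \cite{APCS} is tight for arbitrary choices. Expansions also matter in practice: they dominate the running time of Blossom~V \cite{K} on most of the hard instances in \cite{AK}. All our bounds count LP solutions, or equivalently BP runs, and not message updates within a run. The lower bounds do not cover algorithms that change many blossoms per iteration.

Several ideas are borrowed. Merging components whose relative orientation is hidden also underlies the logarithmic lower bound for online recoloring of bipartite graphs \cite{AMPT}. Our upper bound uses a sampling argument in the style of \cite{CS,GW}. Lemma~\ref{lem:step} is a version of the half-integral primal-dual analyses in \cite{CVV,APCS}, and Lemma~\ref{lem:compare} is related to the comparison of duals on factor-critical sets in \cite{CVV}. We prove both in the form needed here.

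\paragraph{Organization.}
Section~\ref{sec:pre} describes the algorithm and Section~\ref{sec:main} states the results. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Three supporting proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Blossom-LP and Blossom-BP}
Let $G=(V,E)$ have $n$ vertices, integer edge weights and a perfect matching. Blossom-LP first adds to each weight an independent uniform noise from $[0,1/n]$. We write $w$ for the result. We always assume that $w$ is \emph{generic}, i.e., that its entries are linearly independent over $\mathbb Q$. This holds with probability one.

The algorithm keeps a laminar family $\cL$ of odd sets, called \emph{blossoms}, which is initially empty. The maximal sets among the blossoms and the singletons are the \emph{nodes}. Contracting them gives a multigraph $G^\dagger$. Each blossom or singleton $A$ that is not a node has a \emph{stored value} $y_A$. An edge $e$ of $G^\dagger$ has weight $w^\dagger_e$, equal to $w_e$ minus the stored values of all $A$ with $e\in\delta(A)$. Here $\delta(A)$ is the set of edges with exactly one end in $A$.

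\medskip\noindent{\bf One iteration of Blossom-LP \cite{APCS}}
\smallskip\hrule
\paragraph{A. Solve.} Compute the optimal solution $x$ of
\begin{equation}\label{lp}
\begin{aligned}
\text{minimize}\quad & w^\dagger\cdot x\\
\text{subject to}\quad & x(\delta(A))=1 \quad\text{for each singleton node }A,\\
& x(\delta(A))\ge 1 \quad\text{for each blossom node }A,\qquad 0\le x\le 1 .
\end{aligned}
\end{equation}
\paragraph{B. Update.} Apply the first of the following cases that is possible.
\begin{itemize}
\item[(a)] If a node $S$ has $x(\delta(S))>1$, \emph{expand} it: delete $S$ from $\cL$ and forget the stored values of the sets that thereby become nodes.
\item[(b)] If $x$ equals $1/2$ on some odd cycle, choose such a cycle and \emph{contract} it. Add the union $S$ of its nodes to $\cL$ and record the cycle as $C(S)$. For its nodes, store the unique values with $y_A+y_B=w^\dagger_e$ for every edge $e=AB$ of the cycle.
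\item[(c)] Otherwise stop, and extend $x$ to a perfect matching of $G$ along the recorded cycles.
\end{itemize}
\hrule\medskip

The output is a minimum weight perfect matching \cite{APCS}. Blossom-BP performs Step~A by one run of BP, so we speak only of iterations of Blossom-LP.

Each stored value is a rational combination of weights of edges inside a blossom. Hence the entries of $w^\dagger$ are linearly independent over $\mathbb Q$, and the optimum of \eqref{lp} is unique. We will see that case (a) never offers a choice. A \emph{rule} makes the choice in case (b).

\begin{definition}
A rule is \emph{online} if each choice depends only on the unweighted graph $G$, the rule's random bits, the solutions of \eqref{lp} computed so far, and the weights $w_e$ of the edges in their supports.
\end{definition}

In particular, an online rule knows the blossoms, the stored values and the optimal LP values.

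\subsection{States and their certificates}
A \emph{dual} is a vector $y$ indexed by the singletons and by a laminar family of odd sets of size at least three. It must be nonnegative on that family and satisfy
\[
\sum_{A:\,e\in\delta(A)}y_A\le w_e\qquad\text{for all }e\in E .
\]
An edge is \emph{tight} if equality holds. We write $\val(y)=\sum_A y_A$ and $Y(u)=\sum_{A\ni u}y_A$, and similarly $Y'$ for a dual $y'$. No dual has value above the weight of a perfect matching.

A \emph{state} $\sigma$ consists of $\cL$, the recorded cycles, the stored values and $x$ at some iteration of some execution. Its value $\val(\sigma)$ is $w^\dagger\cdot x$ plus the sum of the stored values. A \emph{certificate} of $\sigma$ is a dual with family $\cL$ that extends the stored values, is tight on the recorded cycles and on the support of $x$, and vanishes on nodes of degree greater than one. By complementary slackness these conditions prove that $x$ is optimal, and they give $\val(y)=\val(\sigma)$.

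A state is \emph{settled} if all nodes have degree one and the support of $x$ consists of disjoint edges and odd cycles. The union of the nodes of one such cycle is a \emph{candidate}. The candidates of a state are disjoint subsets of $V$.

\begin{lemma}\label{lem:step}
The initial state is settled and has a certificate. Suppose a candidate $S$ is contracted in a settled state $\sigma$ with certificate $y$. After zero or more expansions, each uniquely determined, the algorithm reaches a settled state $\sigma'$, and the following hold.
\begin{itemize}
\item[(i)] Every state on the way, including $\sigma'$, has a certificate $y'$ such that $Y'(u)-Y(u)\le\val(y')-\val(y)$ for all $u\in V$.
\item[(ii)] $\val(\sigma')>\val(\sigma)$.
\item[(iii)] The candidates of $\sigma'$ arise from those of $\sigma$ by deleting $S$ and then adding or deleting one set.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:step}. There are finitely many states, so (ii) implies termination.

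\section{Main result: the optimal online rule}\label{sec:main}
\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
Let $n$ be even and $10\le k\le n/8$. There is a distribution on nonnegative integer weights of size $O(n^3)$ on the complete graph with $n$ vertices such that the first LP solution always has at most $k$ odd cycles, and Blossom-LP with any online rule takes at least
\[
\frac{n}{800}\,\bigl\lfloor\log_5 (k/2)\bigr\rfloor
\]
iterations in expectation.
\end{theorem}

The expectation is over the weights, the noise and the rule's random bits. By averaging, each online rule has a fixed integer weight vector on which the same bound holds.

\subsection{A rule that attains it}
A \emph{label} is a pair $\lambda=(u,j)$, where $u\in V$ and $j$ is an integer with $0\le j\le\log_2 n$. It \emph{blocks} a set $S$ if $u\in S$ and $|S|>2^j$.

\medskip\noindent{\bf The random-key rule}
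\smallskip\hrule\smallskip
\noindent At the start, give each label $\lambda=(u,j)$ an independent key $\kappa_\lambda$, uniform in $[0,2^j]$. The \emph{score} of a candidate is the smallest key of a label that blocks it. Always contract the candidate with the largest score.
\smallskip\hrule\medskip

\begin{theorem}\label{thm:upper}
For any graph and generic weights whose first LP solution has $k\ge1$ odd cycles, Blossom-LP with the random-key rule takes at most $8n\ln(2k)+24n+1$ iterations in expectation over the keys.
\end{theorem}

\subsection{The best and worst executions}
The next theorem shows that Theorem~\ref{thm:lower} needs some restriction on the rule. It asserts existence only.

\begin{theorem}\label{thm:offline}
For any graph and generic weights, some execution of Blossom-LP makes no expansion and takes at most $n/2$ iterations.
\end{theorem}

The \emph{newest-first} rule contracts the odd cycle that most recently entered the support of $x$, breaking ties by smallest vertex number.

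\begin{theorem}\label{thm:quad}
For infinitely many $n$ there is an instance on which Blossom-LP with the newest-first rule takes at least $n^2/324$ iterations.
\end{theorem}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:quad}}\label{sec:lower}
\subsection{Graphs built from signed trees}
Take a rooted tree. Its non-root members are called \emph{clusters}, and we identify each with the set of leaves below it. In particular, every leaf is a cluster.

\begin{definition}
A \emph{signed tree} gives each cluster $K$ a sign $s(K)\in\{\pm1\}$ and a positive integer cost $c(K)$, and gives each leaf $a$ an integer length $\ell_a\ge1$. The \emph{height} of a leaf is $H(a)=\sum_{K\ni a}s(K)c(K)$. We require the following.
\begin{itemize}
\item[T1.] The signs of the children of an internal cluster $K$ sum to $s(K)$. The signs of the children of the root sum to $0$.
\item[T2.] The heights of distinct leaves differ by more than $2\max_a\ell_a$, and every cluster is an interval when the leaves are ordered by height.
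\end{itemize}
\end{definition}

The graph of a signed tree is built as follows.
\begin{itemize}
\item Each cluster has two \emph{inner ports} and two \emph{outer ports}. Two disjoint \emph{bypass edges} of weight $0$ join the inner ports to the outer ports.
\item If $J,J'$ are siblings of opposite signs, each outer port of $J$ is joined to each outer port of $J'$ with weight $4c(J)+4c(J')$.
\item If $J$ is a child of a cluster $K$ and $s(J)=s(K)$, each outer port of $J$ is joined to each inner port of $K$ with weight $4c(J)$.
\item Each leaf $a$ has $\ell_a-1$ \emph{hubs} and $\ell_a$ disjoint triangles with edges of weight $0$. One vertex $z_i$ of the $i$-th triangle is joined to every hub and both inner ports of $a$ with weight $4i$.
\end{itemize}
We may pad the graph with isolated edges of weight $0$.

Given $x$, let $\beta(K)$ be its sum on the two bypass edges of $K$. The \emph{charge} of $K$ is $q(K)=s(K)(\beta(K)-1)$. It will turn out that the blossoms at a leaf $a$ are always its triangles of index $i>m_a$, for some \emph{counter} $m_a\in\{0,\dots,\ell_a\}$. We say that $a$ \emph{refuses} the charge $s(a)$ if $m_a=0$, and refuses $-s(a)$ if $m_a=\ell_a$.

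A vector of charges is \emph{feasible} if all charges lie in $\{-1,0,1\}$, the charge of each cluster is the sum of the charges of its leaves, the sum over all leaves is $0$, and no leaf has a charge that it refuses. For $\eps=\pm1$, a \emph{transfer} of $\eps$ from a leaf $a$ to another leaf $b$ subtracts $\eps$ from $q(a)$ and adds it to $q(b)$. Given $a$ and $\eps$, the leaf $b$ is \emph{available} if the result is feasible.

The following lemma, proved in Appendix~\ref{app:tree}, describes every execution on these graphs.

\begin{lemma}\label{lem:tree}
The graph of a signed tree has a perfect matching. In every state the blossoms are given by counters and the charges are feasible. The odd cycles of $x$ consist of triangle number $m_a$ of each leaf with $q(a)=s(a)$. Initially $m_a=\ell_a$ and $q=s$, and at termination $q=0$.

Each iteration but the last \emph{acts on} one leaf $a$ with $\eps=q(a)\ne0$, by a contraction if $\eps=s(a)$ and by an expansion otherwise. It moves $m_a$ one step toward the end at which $a$ refuses $\eps$. If that end is not reached, the charges do not change. If it is reached, $\eps$ is transferred from $a$ to the available leaf $b$ with the largest $\eps H(b)$, and $\eps H(b)<\eps H(a)$.
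\end{lemma}

Since clusters are intervals, every transfer made by the algorithm has the following property.
\begin{itemize}
\item[$(*)$] A cluster that contains $a$ and some available leaf also contains $b$.
\end{itemize}
We say that the transfer \emph{exits} $K$ if $a\in K$ and $b\notin K$.

\begin{lemma}\label{lem:exit}
Suppose a transfer of $\eps$ from $a$ exits $K$. Then just before it, $a$ is the only charged leaf of $K$. Just after it, every leaf of $K$ refuses $\eps$.
\end{lemma}
\begin{proof}
Call a cluster \emph{full} if it lies in $K\setminus\{a\}$ and has charge $\eps$ before the transfer. Let $a'\in K\setminus\{a\}$ lie in no full cluster. A transfer from $a$ to $a'$ would keep all charges in $\{-1,0,1\}$. Indeed, the clusters that would lose $\eps$ also lose it in the actual transfer, and those that would gain it are not full. By $(*)$, the leaf $a'$ is nevertheless unavailable. So $q(a')=0$ and $a'$ refuses $\eps$.

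If there are $r$ maximal full clusters, it follows that $q(K)=(1+r)\eps$. Hence $r=0$, and the conclusion about $a'$ holds for all of $K\setminus\{a\}$. The leaf $a$ itself refuses $\eps$ by Lemma~\ref{lem:tree}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}
Let the root have $2r$ leaves $a_i$, for $i\in\{\pm1,\dots,\pm r\}$. The leaf $a_i$ has the sign of $i$ and cost $3r|i|$. Give $a_1$ length $r$ and all other leaves length $1$. This is a signed tree, and its graph has $n=18r-4$ vertices. Number the vertices so that ties favor $a_1,a_{-2},a_3,a_{-4},\dots$ in this order.

We show by induction that the execution has $r$ rounds, and that round $i$ starts with the leaves $a_j$, $|j|<i$, uncharged and all other leaves in their initial condition. Put $\eps=(-1)^{i-1}$. The rule begins round $i$ at $a_{\eps i}$. It then follows this charge, because any cycle that the charge produces is the newest one. Among the available leaves, uncharged ones have larger $\eps H$ than those of charge $-\eps$. So the charge moves on until every uncharged leaf refuses $\eps$, and then cancels the charge of $a_{-\eps i}$. This ends the round.

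Since $\eps$ alternates, the counter of $a_1$ crosses its whole range in each round. This takes at least $r^2\ge n^2/324$ iterations. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{The distribution.}
Put $h=\lfloor\log_5(k/2)\rfloor$, $k_0=2\cdot5^h$ and $\ell=\lfloor n/(8k_0)\rfloor\ge1$. The root has two children, with signs $+1$ and $-1$ and cost $3\ell\,7^h$ each. Below each is a complete $5$-ary tree of depth $h$. All $k_0$ leaves have length $\ell$. A cluster with $5^j$ leaves has \emph{level} $j$.

For each internal cluster $K$, independently choose a uniform bijection $\pi_K$ from its children to the \emph{slots} $\{-2,-1,1,2,3\}$. A child $J$ of level $j$ receives
\[
s(J)=s(K)\operatorname{sign}\pi_K(J),\qquad c(J)=3\ell\,7^j\,|\pi_K(J)| .
\]
We call $J$ a \emph{majority} child if its slot is positive, and a \emph{minority} child otherwise.

Condition T1 is clear. Leaves below two distinct siblings of level $j$ have heights that differ by at least
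\[
3\ell\Bigl(7^j-6\sum_{i<j}7^i\Bigr)=3\ell,
\]
in the direction determined by the two siblings. This gives T2. The graph has an even number of vertices, at most $k_0(4\ell-1)+5k_0\le n$, and we pad it to $n$ vertices. Its vertex set does not depend on the bijections. The bijection $\pi_K$ affects only the non-bypass edges at the outer ports of the children of $K$.

Next we make the graph complete. Let $w_{\max}=O(\ell7^h)=O(n^2)$ be a fixed integer bound on the weights so far, including noise. A basic optimal dual solution of the first LP is a certificate with $Y\le nw_{\max}$. The values of all states lie in $[0,nw_{\max}]$. So by Lemma~\ref{lem:step}(i), every state has a certificate with $Y\le 2nw_{\max}$. Give every missing edge the weight $4nw_{\max}$, plus noise. All these certificates remain feasible, so the LP solutions do not change. The first one has $k_0\le k$ odd cycles.

\paragraph{What the rule cannot know.}
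Fix the noise on all pairs of vertices, and fix the random bits of the online rule. An iteration \emph{touches} a cluster if it causes a transfer that changes the charge of that cluster. Every cluster is touched at some time, since its charge starts at $\pm1$ and ends at $0$. The following claim is proved in Appendix~\ref{app:sym}.

\begin{claim}\label{cl:sym}
Let $\cW$ be a nonempty set of children of a cluster $K$. Consider two instances whose bijections differ only in the values of $\pi_K$ on $\cW$. The first iteration that touches a member of $\cW$ has the same index in both executions and acts on the same leaf. The LP solutions agree up to and including the one computed in that iteration.
\end{claim}

Let $t(K)$ be the first iteration that touches $K$. Call $K$ \emph{emitting} if the transfer of that iteration exits $K$.

\begin{claim}\label{cl:half}
At least half of the clusters of each level are emitting.
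\end{claim}
\begin{proof}
Regard the initial charge of each cluster of the level as a particle. By Lemma~\ref{lem:exit}, a transfer between two of these clusters either moves a particle to an uncharged cluster, or moves it onto an opposite particle and destroys both. The particle of a non-emitting cluster is destroyed before it ever moves. It is destroyed together with a particle that has moved, and that one came from an emitting cluster. This maps the non-emitting clusters injectively to the emitting ones.
\end{proof}

Call an internal cluster $K$ \emph{lucky} if both of the following hold.
\begin{itemize}
\item[1.] The first iteration that touches a child of $K$ makes a transfer from a majority child $J$ to another child $J'$.
\item[2.] If $\cW$ denotes the other three children, the first iteration that touches a member of $\cW$ acts on a leaf of a majority member of $\cW$.
\end{itemize}

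\begin{claim}\label{cl:lucky}
Each internal cluster $K$ is lucky with probability at most $2/5$.
\end{claim}
\begin{proof}
Fix all bijections except $\pi_K$. By Claim~\ref{cl:sym} for all five children, the first iteration that touches a child acts on a leaf that does not depend on $\pi_K$. So condition~1 has probability at most $3/5$.

Suppose that it holds. The receiving child $J'$ had the charge opposite to that of $J$, so it is a minority child. Now apply Claim~\ref{cl:sym} to $\cW$. The six bijections that agree with $\pi_K$ on $J$ and $J'$ all give the same transfer in condition~1, and the same leaf in condition~2. Two of the three remaining slots are positive, so at most four of these six bijections satisfy condition~2. The probability is therefore at most $\frac35\cdot\frac23$.
\end{proof}

\begin{claim}\label{cl:minor}
If an internal cluster $K$ is emitting and not lucky, it has an emitting minority child $J$ with $t(J)<t(K)$.
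\end{claim}
\begin{proof}
By Lemma~\ref{lem:exit}, only one child is charged at iteration $t(K)$. So at least four children were touched earlier, by transfers inside $K$. The source of the first of these transfers is an emitting child. If it is a minority child, we are done.

Otherwise condition~1 holds. The two children involved stay uncharged until a member of $\cW$ is touched, and this happens before $t(K)$. By Lemma~\ref{lem:exit}, the source of that transfer is a charged child, so it is an emitting member of $\cW$. It is a minority child because $K$ is not lucky.
\end{proof}

\paragraph{Counting iterations.}
For each emitting internal cluster $K$ that is not lucky, choose $J$ as in Claim~\ref{cl:minor}. By Lemma~\ref{lem:exit}, every leaf of $J$ refuses $s(J)$ just after iteration $t(J)$, and refuses $s(K)=-s(J)$ just after iteration $t(K)$. Its counter has crossed the whole range in between. So each leaf of $J$ is acted on at least $\ell$ times during the interval $(t(J),t(K)]$.

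No iteration is counted twice. Suppose that one leaf belongs to two chosen pairs $(J,K)$ and $(\bar J,\bar K)$, with $K\subseteq\bar J$. All leaves of $\bar J$ are uncharged just after $t(\bar J)$. Hence $t(K)\le t(\bar J)$, and the two intervals are disjoint.

By Claims~\ref{cl:half} and~\ref{cl:lucky}, the expected number of chosen pairs with $K$ of level $j$ is at least $(\frac12-\frac25)k_0/5^j$. Since $k_0\ell\ge n/16$, the expected number of iterations is at least
\[
\sum_{j=1}^h\frac{k_0}{10\cdot5^j}\cdot5^{j-1}\ell=\frac{hk_0\ell}{50}\ge\frac{hn}{800}.
\]
Averaging over the noise and the random bits proves Theorem~\ref{thm:lower}. \qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:offline}}\label{sec:upper}
Both proofs rest on one fact. If the algorithm may contract only sets from a family closed under subsets, then the value at which it gets stuck does not depend on its choices.

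\subsection{Independence of the order of contractions}
\begin{lemma}\label{lem:compare}
Let $\sigma$ be a settled state with certificate $y$, and let $y'$ be any dual, with family $\cL'$. For each candidate $S$ of $\sigma$, put $\Delta(S)=\min_{u\in S}\,(Y'(u)-Y(u))$. Then
\[
\val(y')-\val(y)\le\sum_S\Delta(S).
\]
Moreover, $\Delta(S)\le0$ unless $S$ is contained in a member of $\cL'$.
\end{lemma}
\begin{proof}
Let $U$ contain one minimizing vertex from each candidate. We build a matching $N$ of $G$ that misses exactly $U$. Start with the edges on which $x=1$. Along each odd cycle of $x$, match all nodes except the one that meets $U$. Then process the blossoms from the outside in. Exactly one member of the recorded cycle meets $U$ or is already covered, and we match the other members along the cycle.

All edges of $N$ are tight for $y$, and $|N\cap\delta(A)|=1-|A\cap U|$ for every singleton or blossom $A$ of $\sigma$. For an arbitrary odd set $A$, parity gives $|N\cap\delta(A)|\ge1-|A\cap U|$. Since $y'$ is nonnegative on $\cL'$,
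\[
\val(y)-\sum_{u\in U}Y(u)=w(N)\ge\val(y')-\sum_{u\in U}Y'(u).
\]
This is the first assertion.

Now suppose $\Delta(S)>0$. Every $y$-tight edge $uv$ inside $S$ satisfies
\[
w_{uv}\le Y(u)+Y(v)<Y'(u)+Y'(v).
\]
As $y'$ is feasible, some member of $\cL'$ contains both $u$ and $v$. These edges connect $S$ and $\cL'$ is laminar, so one member contains all of $S$.
\end{proof}

An \emph{ideal} is a family $\cA$ of odd sets of size at least three that is closed under taking such subsets. Let $f(\cA)$ be the largest value of a dual whose family lies in $\cA$. A settled state is \emph{$\cA$-terminal} if all its blossoms and none of its candidates lie in $\cA$. Such a state exists: start from the initial state and contract candidates in $\cA$ as long as possible.

\begin{lemma}\label{lem:order}
Let $\sigma$ be a settled state whose blossoms lie in an ideal $\cA$. Then $\val(\sigma)\le f(\cA)$, with equality if and only if $\sigma$ is $\cA$-terminal.
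\end{lemma}
\begin{proof}
The inequality holds because $\sigma$ has a certificate. If $\sigma$ is terminal and $\cL'\subseteq\cA$, then every $\Delta(S)$ in Lemma~\ref{lem:compare} is at most $0$, which gives equality. If $\sigma$ is not terminal, contracting a candidate in $\cA$ increases the value by Lemma~\ref{lem:step}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
For a set $R$ of labels, the odd sets of size at least three that are blocked by no label of $R$ form an ideal $\cA(R)$. We abbreviate $f(\cA(R))$ to $f(R)$ and $\cA(R)$-terminal to $R$-terminal. We use $+$ and $-$ for adding and removing one label.

Call $\lambda\in R$ \emph{essential} for $R$ if $f(R-\lambda)>f(R)$. By Lemma~\ref{lem:order}, this can be read off from any $R$-terminal state: $\lambda$ is essential exactly when it is the only label of $R$ blocking some candidate. Note that a label blocks at most one candidate of a state. By Lemma~\ref{lem:step}(iii), no state has more than $k$ candidates.

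\begin{definition}
An ordered pair $(\mu,\lambda)$ of distinct labels in a set $X$ is \emph{critical} for $X$ if $\lambda$ is essential for $X-\mu$ but not for $X$.
\end{definition}

\begin{lemma}\label{lem:critical}
A set $X$ of labels has at most $\min\{|X|,2k\}$ critical pairs.
\end{lemma}
\begin{proof}
Fix an $X$-terminal state $\tau$, and let $(\mu,\lambda)$ be critical. We show that $\mu$ determines $\lambda$, and that $\mu$ blocks a candidate of $\tau$ that has at most two blockers in $X$. Both bounds follow.

First suppose that $\mu$ is not essential for $X$. Then $\tau$ is also $(X-\mu)$-terminal, so $\lambda$ is the only blocker in $X-\mu$ of some candidate $T$. Since $\lambda$ is not essential for $X$, the label $\mu$ blocks $T$ too. Thus $\mu$ determines $T$ and $\lambda$.

Now suppose that $\mu$ is the only blocker in $X$ of a candidate $S$. Continue from $\tau$ to an $(X-\mu)$-terminal state $\tau'$ by contracting candidates in $\cA(X-\mu)$. By Lemma~\ref{lem:step}(iii), the candidates at each step are some of those of $\tau$ other than $S$, together with at most one new set. The label $\lambda$ is the only blocker in $X-\mu$ of some candidate $T$ of $\tau'$. If $T$ were an old candidate, $\mu$ would not block it, and $\lambda$ would be essential for $X$. So $T$ is the new set, and again $\mu$ determines $\lambda$.
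\end{proof}

We divide the execution into phases. For each label $\mu$ with $\kappa_\mu\le1$, put $R_\mu=\{\lambda:\kappa_\lambda\le\kappa_\mu\}$. Take these labels in decreasing order of their keys, which are almost surely distinct. The first set $R_\mu$ contains every label $(u,0)$, so the initial state is terminal for it.

\emph{Phase $\mu$} starts in an $R_\mu$-terminal state and lasts until the state is $(R_\mu-\mu)$-terminal. It may be empty. A candidate lies in $\cA(R_\mu-\mu)$ exactly when its score is at least $\kappa_\mu$, so the rule contracts only such candidates during the phase. There is at most one of them at the start, since it must be blocked by $\mu$. By Lemma~\ref{lem:step}(iii), there is at most one throughout the phase. After the last phase no candidate remains.

A label \emph{witnesses} the contraction of $S$ if it blocks $S$ but blocks no blossom present just before that contraction.

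\begin{lemma}\label{lem:witness}
A label $\lambda$ witnesses at most one contraction in phase $\mu$. If it witnesses one and $\lambda\ne\mu$, then $(\mu,\lambda)$ is critical for $R_\mu+\lambda$.
\end{lemma}
\begin{proof}
Write $R=R_\mu$, and suppose that $\lambda$ witnesses the contraction of $S$ in state $\sigma$. Then $\lambda\notin R-\mu$. All other candidates of $\sigma$ are blocked by $R-\mu$, so $\sigma$ is $(R-\mu+\lambda)$-terminal. Hence $\val(\sigma)=f(R-\mu+\lambda)$, and by Lemma~\ref{lem:step}(ii) this identifies the contraction.

Let $\lambda\ne\mu$ and $X=R+\lambda$. The label $\lambda$ is the only blocker of $S$ in $X-\mu$, so it is essential for $X-\mu$. It remains to prove that $f(R)\le f(X)$.

Let $\sigma_0$ be the first state of the phase and $y^0$ a certificate of it. Put $t=\val(\sigma)-\val(\sigma_0)\ge0$. By Lemma~\ref{lem:step}(i), $\sigma$ has a certificate $y'$ with $Y'\le Y^0+t$. Apply Lemma~\ref{lem:compare} to an $X$-terminal state $\tau$ and the dual $y'$.

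A candidate $T$ of $\tau$ that is blocked by $X-\mu$ lies in no blossom of $\sigma$, so $\Delta(T)\le0$. Any other candidate is blocked by $\mu$, so there is at most one, and it lies in no blossom of $\sigma_0$. Its value of $\Delta$ with respect to $y^0$ is therefore at most $0$, and its value with respect to $y'$ is at most $t$. Summing over the candidates gives
\[
f(R)+t-f(X)=\val(y')-\val(\tau)\le t. \qedhere
\]
\end{proof}

Give the label $\lambda=(u,j)$ the \emph{mass} $\alpha_\lambda=2^{-j}$. The total mass is less than $2n$. The witnesses of any contraction have total mass more than $1/2$. To see this, let $B$ be a smallest node on the contracted cycle, so that $|S|\ge3|B|$, and choose $j$ with $|B|\le2^j<2|B|$. Then every label $(u,j)$ with $u\in B$ is a witness.

Let $Z$ be the number of contractions. Lemma~\ref{lem:witness} gives
\begin{equation}\label{eq:count}
\frac Z2\le\sum_\mu\alpha_\mu+\sum_{\mu\ne\lambda}\alpha_\lambda\,\mathbf 1\bigl[\kappa_\mu\le1\text{ and }(\mu,\lambda)\text{ is critical for }R_\mu+\lambda\bigr].
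\end{equation}
For $0<p\le1$, the set $X_p=\{\lambda:\kappa_\lambda\le p\}$ contains each label $\lambda$ independently with probability $p\alpha_\lambda$. The key $\kappa_\mu$ has density $\alpha_\mu$ on $[0,1]$. Given $\kappa_\mu=p$, the set $R_\mu+\lambda$ is distributed as $X_p$ conditioned on containing $\mu$ and $\lambda$. So the last sum in \eqref{eq:count} has expectation
\[
\int_0^1\sum_{\mu\ne\lambda}\alpha_\mu\alpha_\lambda\Pr\bigl[(\mu,\lambda)\text{ is critical for }X_p\bigm|\mu,\lambda\in X_p\bigr]\,dp=\int_0^1\frac{\gamma(p)}{p^2}\,dp,
\]
where $\gamma(p)$ is the expected number of critical pairs of $X_p$.

Lemma~\ref{lem:critical} gives $\gamma(p)\le\min\{2np,2k\}$. Counting all pairs of distinct labels of $X_p$ gives $\gamma(p)\le(2np)^2$. Therefore
\[
\int_0^1\frac{\gamma(p)}{p^2}\,dp\le\int_0^{1/(2n)}4n^2\,dp+\int_{1/(2n)}^{k/n}\frac{2n}p\,dp+\int_{k/n}^1\frac{2k}{p^2}\,dp\le4n+2n\ln(2k).
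\]
Thus $\mathbb E Z\le12n+4n\ln(2k)$. Each expansion undoes a contraction, so there are at most $2Z+1$ iterations. \qed

\subsection{Proof of Theorem \ref{thm:offline}}
Call an ideal \emph{minimal} if every proper subideal has a smaller value of $f$. We show by induction on $|\cA|$ that for each minimal ideal $\cA$, some $\cA$-terminal state can be reached without expansions. The initial state serves for $\cA=\emptyset$.

Let $\cA\ne\emptyset$ be minimal. Among its proper subideals with the largest value of $f$, choose an inclusion-minimal one, $\cA^-$. It is a minimal ideal, so some $\cA^-$-terminal state $\sigma$ can be reached without expansions. Since $\val(\sigma)=f(\cA^-)<f(\cA)$, Lemma~\ref{lem:order} gives a candidate of $\sigma$ in $\cA$. Contract it, and let $\sigma'$ be the next settled state.

Let $\cA'\subseteq\cA$ be the ideal generated by the blossoms of $\sigma'$. Then $f(\cA')\ge\val(\sigma')>f(\cA^-)$, which forces $\cA'=\cA$. If an expansion had occurred, the first expanded blossom would belong to $\cA$ but lie in no blossom of $\sigma'$, a contradiction. No candidate of $\sigma'$ lies inside one of its blossoms, so $\sigma'$ is $\cA$-terminal. This completes the induction.

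Finally, take a minimal ideal on which $f$ attains its overall maximum. By Lemma~\ref{lem:order}, applied to the largest ideal, the state reached has no candidate. Each contraction reduces the number of nodes by at least two, and at least two nodes remain. So there are at most $n/2-1$ contractions and at most $n/2$ iterations. \qed

\section{Conclusion}
The choice of the odd cycle governs the number of BP runs in Blossom-BP. A poor rule can need $\Theta(n^2)$ runs, the best online rule needs $\Theta(n\log n)$ in expectation in the worst case, and the best execution needs at most $n/2$. A further asymptotic improvement must therefore use information about the weights beyond the LP solutions, or change the iteration itself. We do not know whether a deterministic online rule can attain $O(n\log n)$.

\appendix
\section{Proof of Lemma \ref{lem:step}}\label{app:step}
The first solution is a vertex of the fractional perfect matching polytope, so its support consists of disjoint edges and odd cycles \cite{B}. The bounds $x\le1$ are redundant in the first LP, and LP duality gives a certificate.

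A \emph{configuration} consists of a dual, a root node $r$, and disjoint tight edges $M$ and tight odd cycles $\mathcal O$ of $G^\dagger$ that together cover exactly the nodes other than $r$. The dual must have family $\cL$, extend the stored values and be tight on the recorded cycles. Contracting $S$ and setting $y_S=0$ gives a configuration with root $S$. The newly stored values agree with $y$ because the cycle is tight.

From a configuration we run Edmonds' search. Grow an alternating tree in which $r$ is even. Whenever a tight edge joins an even node to an $M$-covered node outside the tree, add that node as odd and its mate as even. Otherwise raise $y$ on the even nodes and lower it on the odd nodes at unit rate. Stop as soon as one of the following events occurs. One of them must occur, since $\val(y)$ grows at unit rate and is bounded.
\begin{itemize}
\item[1.] A tight edge joins an even node to a cycle of $\mathcal O$. Switch $M$ along the path from $r$ through this edge, and match the other nodes of the cycle along the cycle.
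\item[2.] A tight edge joins two even nodes and closes an odd cycle in the tree. Switch $M$ along the path from $r$ to this cycle, and give all edges of the cycle the value $1/2$.
\item[3.] An odd blossom node $B$ has $y_B=0$. Switch $M$ along the path from $r$ to $B$, so that $B$ has degree two.
\end{itemize}
Give the remaining edges of $M$ the value $1$ and the remaining cycles the value $1/2$. In each case the result is feasible for \eqref{lp} and is certified by the current dual. It is therefore the unique optimum.

After event 1 or 2 the state is settled. After event 3, the only node of degree greater than one is $B$, and the algorithm expands it. Drop the zero coordinate $y_B$. Delete one of the two chosen edges at $B$, and take its other end as the new root. The second edge covers one member of $C(B)$, and we match the other members along $C(B)$. This is a configuration with the same $\mathcal O$ and fewer blossoms. So the process reaches event 1 or 2, which proves (iii).

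In every search, $\val(y)$ grows at rate $1$ and each $Y(u)$ changes at rate at most $1$. This proves (i).

For (ii), consider the end of the first search. A tight path, possibly empty, leads from $S$ to a tight odd cycle, or a nonempty tight path leads from $S$ to a node of dual value $0$. Solving the tightness equations expresses $y_S$ as a nontrivial rational combination of entries of $w^\dagger$. Hence $y_S\ne0$, and the search ran for a positive time. \qed

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}
Suppose that the blossoms are given by counters, as they are initially. We determine the solution of \eqref{lp} and the next update.

\paragraph{Integrality and noise.}
At a leaf $a$, let $d_i$ be the sum of $x$ on the non-triangle edges at $z_i$. If $i>m_a$, the constraint is $d_i\ge1$. If $i\le m_a$, the triangle requires $d_i\le1$. Its values are then affine functions of $d_i$, all equal to $1/2$ when $d_i=0$ and integral when $d_i=1$.

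Removing the two other vertices of each triangle leaves a bipartite graph. Apart from padding, one side consists of the outer ports and vertices $z_i$ of positive clusters, together with the inner ports and hubs of negative clusters. By total unimodularity, every vertex of the LP polytope is integral outside the triangles. Its objective value without noise is a multiple of $4$.

The noise changes each $w^\dagger_e$ by at most $3/(2n)$. Also $\sum_ex_e\le n$, since every edge has a singleton node as an end. So the noise changes each objective value by at most $3/2$, and the LP solution is also optimal for the weights without noise.

\paragraph{The LP in terms of charges.}
Put $\phi(K)=2-\beta(K)=1-s(K)q(K)$. This is the number of inner ports of $K$, and also of outer ports, that are covered by non-bypass edges. The degree constraints give $s(K)\phi(K)=\sum_Js(J)\phi(J)$, summed over the children of $K$. At the root the corresponding sum is $0$. By T1, this says that the charges are additive and have total $0$.

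At a leaf, the constraints give $\sum_i(d_i-1)=-s(a)q(a)$. Since the joins in the construction are complete bipartite, any integer data satisfying these equations and the bounds on $\phi$ and $d$ are realized by some $x$. In particular, $q=0$ and $d_i=1$ give a perfect matching.

For a given $q(a)$, the leaf minimizes $\sum_ii(d_i-1)$, or equivalently $\sum_i(i-m_a-\frac12)(d_i-1)$. Each term of the latter sum is at least $\frac12|d_i-1|$. Equality with $d_i\ne1$ is possible only for $i\in\{m_a,m_a+1\}$. So the minimizer is unique and is as follows, where all unlisted $d_i$ equal $1$.
\[
\begin{array}{c|c|c|c}
q(a)&\text{possible when}&\text{minimizer}&\sum_i i(d_i-1)\\\hline
0&\text{always}& &0\\
s(a)&m_a\ge1&d_{m_a}=0&-m_a\\
-s(a)&m_a<\ell_a&d_{m_a+1}=2&m_a+1
\end{array}
\]
Thus the possible charge vectors are exactly the feasible ones. In the second row, triangle $m_a$ is an odd cycle, and contracting it lowers $m_a$. In the third row, blossom $m_a+1$ has degree two, and expanding it raises $m_a$. So the counter form is preserved, and the algorithm stops exactly when $q=0$.

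Up to a constant and a factor of $4$, the objective is $\sum_Kc(K)\phi(K)$ plus the leaf costs in the last column. Initially both parts are minimized by $q=s$, the first uniquely. In general,
\[
\sum_Kc(K)\phi(K)=\text{const}-\Psi(q),\qquad\text{where }\Psi(q)=\sum_aH(a)q(a).
\]

\paragraph{Transfers.}
If $q$ and $q'$ are feasible, then $q'-q$ is a sum of transfers such that applying any subset of them to $q$ gives a feasible vector. To obtain them, pair units of increase with units of decrease from the bottom of the tree upward. Every cluster is then crossed in only one direction, so its charge stays between $q(K)$ and $q'(K)$.

By T2, a transfer changes $\Psi$ by more than $2\max_a\ell_a$ in absolute value. It changes the leaf costs by at most $2\max_a\ell_a$. So every feasible transfer from the LP solution decreases $\Psi$. By the decomposition above, the charges of the LP solution are the unique maximizer of $\Psi$ among feasible vectors, and any feasible vector from which all feasible transfers decrease $\Psi$ is this maximizer.

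Now let an iteration act on $a$, with $q(a)=\eps$. Any feasible transfer involving $a$ makes its charge $0$, whatever its counter is. So $q$ also maximizes $\Psi$ in the relaxed problem in which $a$ refuses nothing. If $a$ does not refuse $\eps$ after the step, then $q$ remains optimal.

Otherwise let $q'$ be the new optimum, and decompose $q'-q$ in the relaxed problem. Every transfer in the decomposition decreases $\Psi$. One of them takes $\eps$ from $a$, and applying that one alone already gives a feasible vector. So it is the only transfer. It changes $\Psi$ by $\eps H(b)-\eps H(a)<0$, and optimality means that $b$ maximizes $\eps H(b)$ among the available leaves. \qed

\section{Proof of Claim \ref{cl:sym}}\label{app:sym}
The two instances differ only in the weights of non-bypass edges at outer ports of members of $\cW$. While those members are untouched, their bypass edges have value $1$, so the differing edges are not in the support. Suppose that at such a time the counters and all values $\beta$ agree in the two executions. Then each LP solution is feasible for the other LP and has the same cost there. By uniqueness, the solutions are equal. This applies in particular to the first iteration.

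Assume that the solutions agree through iteration $t$ and that no earlier iteration touched a member of $\cW$. The rule is online, so it has seen the same data in both executions. Hence iteration $t$ acts on the same leaf $a$, and it causes a transfer in both executions or in neither. Suppose it causes a transfer. It suffices to show that either both transfers touch a member of $\cW$, or both end at the same leaf.

First let $a$ lie in some $J\in\cW$. Passing from one instance to the other multiplies all signs, charges and height differences inside $J$ by a common factor $\pm1$. So the available leaves in $J$, and their order by $\eps H$, are the same in both instances. By $(*)$, both transfers end at the same leaf of $J$ or both exit $J$.

Now let $a$ lie in no member of $\cW$. Leaves outside the members of $\cW$ have the same heights and availability in both instances. An untouched $J\in\cW$ contains an available leaf exactly when $s(J)=-\eps$ and a transfer into $J$ keeps the charges of all clusters not contained in $J$ within $\{-1,0,1\}$. For sufficiency, descend from $J$ to a leaf through children of charge $-\eps$.

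This condition depends on $J$ only through its slot. So does the position of the interval $J$ in the height order. Since $\cW$ occupies the same set of slots in both instances, either both transfers enter a member of $\cW$ or both end at the same leaf. The claim follows by induction on $t$. \qed

\end{document}
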